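\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\hit}{\mathsf{T}}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Rigidity of the Spectral Measure]
{Rigidity of the Spectral Measure for Dynamical Extremes at Typical Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Multivariate extremes, spectral measure, tangent measures, SRB measures, H\'enon attractor}
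\subjclass[2020]{37A50, 60G70, 28A75, 37C45, 37D45}

\begin{abstract}
We study the joint extremes of two observables that have a non-degenerate maximum at the same typical point of a non-atomic invariant measure, with no assumption on their marginal tails. On a surface we prove a rigidity theorem: if the stable tail dependence function exists and is not that of complete dependence, then the spectral measure is given by an arcsine law, and the local dimension of the invariant measure, if it exists, equals two. The same follows from a joint limit law for the maxima, provided that hitting times of small balls are asymptotically exponential. In higher dimension, assuming a limit for one further pair of observables with linearly related Hessians, we show that the spectral measure comes from Lebesgue measure on a subspace and that the local dimension, if it exists, is an integer. As a consequence, at almost every point of a Benedicks--Carleson H\'enon attractor, no two such observables with non-proportional Hessians have a bivariate extreme value law, even under quantile normalisation. For the SRB measure of a smooth Anosov diffeomorphism of the two-torus, such a law exists at typical points exactly when the measure is absolutely continuous. Otherwise the distribution of the maxima oscillates in the logarithm of the sample size, along an ergodic flow that we describe.
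\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A heat wave that coincides with a drought does more harm than either would alone, and multivariate extreme value theory measures how often such coincidences occur. When the data come from a deterministic model, the question concerns several observables evaluated along one orbit. The models of interest are usually dissipative, so their orbits are distributed according to a singular measure on a strange attractor.

A multivariate theory for dynamical systems was started by Aimino, Freitas, Freitas and Todd~\cite{AFFT}. Corveddu~\cite{Cor} extended it to point processes and described the dependence between components by a tail process and a spectral measure. Both works assume that certain joint exceedance probabilities converge. Corveddu points out that the existence of the tail process has to be checked separately in each case, and the invariant measures in his examples are absolutely continuous.

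There is a good reason to hope that the theory covers strange attractors too. For fractal measures the mass of small balls often fails to be regularly varying, as del Amo, Datseris and Holland show through examples and numerical experiments~\cite{ADH}. But in~\cite{AFFT,Cor} each component is normalised by its own quantiles, so regular variation is not required. For a single observable this removes the difficulty: Chazottes and Collet~\cite{CC} obtain the Poisson law for balls around almost every point of a H\'enon attractor. We show that it does not remove the difficulty for two observables with a common maximum.

Our first result, Theorem~\ref{thm:main}, holds for every non-atomic invariant measure $\mu$ and $\mu$-almost every point $\zeta$. Take two observables with a non-degenerate maximum at $\zeta$, and suppose that their dependence function exists and is not that of complete dependence. If the phase space is a surface, then the spectral measure belongs to an explicit one-parameter family given by arcsine laws, and the local dimension of $\mu$ at $\zeta$, if it exists, is two. In higher dimension we obtain an explicit spectral measure and an integer dimension under either of two additional assumptions. One is that the supports of the tangent measures have interior. The other is that a second pair of observables, with Hessians in the same pencil, also has a dependence function. When hitting times of small balls are asymptotically exponential, a joint limit law for the maxima can replace the dependence function in these hypotheses.

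Our second result concerns SRB measures of $C^2$ diffeomorphisms, again for observables with a common non-degenerate maximum at a typical point. On a surface, two such observables with non-proportional Hessians have a dependence function exactly when the measure is absolutely continuous (Theorem~\ref{thm:surface}). In any dimension, if the measure has non-integer dimension, the function fails to exist outside a closed null set of pairs of Hessians (Theorem~\ref{thm:generic}). In particular, for Benedicks--Carleson H\'enon maps and almost every $\zeta$, the pair $-\log|x-\zeta|$, $-\log|x-f(\zeta)|$ has no bivariate extreme value law. This is the pair used for the doubling map in the first example of~\cite{Cor}.

Our third result says what happens instead, for SRB measures of smooth Anosov diffeomorphisms of $\mathbb{T}^2$ (Theorem~\ref{thm:anosov}). The law of the maxima of $n$ observations is asymptotic to an explicit law that is read off the backward orbit of $\zeta$ at a time of order $\log n$. These laws equidistribute in logarithmic average.

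The closest dynamical result that we know is due to P\`ene and Saussol~\cite{PS}. They note that the spatial intensity of visits to small balls need not converge, and they prove a Poisson approximation with varying intensity. Here we ask what convergence would imply when only the ranks of two scalar observables are seen. Our model is Marstrand's theorem~\cite{Mar}, by which the existence of densities forces an integer dimension, and we use the tangent measures of Preiss~\cite{Pre}. Ranks say nothing directly about how mass grows with the radius, so the density arguments do not apply. On surfaces we replace them by a topological argument. We show that the support of a tangent measure either has interior or contains uncountably many disjoint arcs, and that the second possibility contradicts the dependence structure seen from a point on one of these arcs.

All our statements concern typical points and non-degenerate maxima. We do not know whether two observables suffice in dimension three or more without an additional assumption.

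Section~2 fixes the setting and states the rigidity theorem. Section~3 transfers its hypotheses to tangent measures, and Section~4 proves it. Section~5 treats SRB measures, and Section~6 describes the oscillations for Anosov diffeomorphisms.

\section{Extreme value laws at a common maximum}

Let $\X$ be a $k$-dimensional Riemannian manifold, and let $f\colon\X\to\X$ be a measurable map preserving a non-atomic Borel probability measure $\mu$. Near a point $\zeta$ we work in a chart and identify $T_\zeta\X$ with $\R^k$. The local dimension is $\dim_\mu(\zeta)=\lim_{r\to0}\log\mu(B(\zeta,r))/\log r$, when the limit exists.

\begin{definition}
An observable $\psi$ \emph{peaks at $\zeta$ with shape $Q$} if $Q$ is a positive definite quadratic form and $\psi=g\circ\rho$, where $g$ is strictly decreasing, $\rho\geq0$ is Borel and bounded away from zero outside each neighbourhood of $\zeta$, and
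\[
\rho(\zeta+v)=Q(v)+o(|v|^2).
\]
\end{definition}

This covers $-\log\dist(\cdot,\zeta)$ for any Riemannian metric, and any $C^2$ function on a compact manifold whose global maximum is unique and non-degenerate. Shapes matter only up to a positive factor. We deal with pairs, since a limit law for several observables gives one for each pair.

Let $\psi_1,\psi_2$ peak at $\zeta$ with shapes $Q_1,Q_2$. For $\tau\in(0,\infty)^2$, \emph{thresholds} are numbers $u_n(\tau)=(u_{n,1}(\tau_1),u_{n,2}(\tau_2))$ such that
\begin{equation}\label{eq:thresholds}
n\mu\bigl(\psi_i>u_{n,i}(\tau_i)\bigr)\to\tau_i,\qquad i=1,2.
\end{equation}
Put $U_n(\tau)=\bigcup_i\{\psi_i>u_{n,i}(\tau_i)\}$, and let $M_n$ be the componentwise maximum of $(\psi_1,\psi_2)\circ f^j$ over $0\leq j<n$. Following~\cite{AFFT,Cor}, we say that the pair has a \emph{stable tail dependence function} if thresholds exist and
\begin{equation}\label{eq:stdf}
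\Gamma(\tau)=\lim_{n\to\infty}n\mu(U_n(\tau))
\end{equation}
exists for all $\tau$. It has an \emph{extreme value law} if thresholds exist and
\begin{equation}\label{eq:evl}
K(\tau)=\lim_{n\to\infty}\mu\bigl(M_n\leq u_n(\tau)\bigr)
\end{equation}
exists for all $\tau$. We do not assume that $K$ is max-stable. To use~\eqref{eq:evl} we need one univariate assumption on the dynamics. Write $\hit_B(x)=\inf\{j\geq1:f^jx\in B\}$.

\medskip
\textbf{Condition $\mathcal{E}$.} We say that $\mathcal{E}$ holds at $\zeta$ if the balls $B_l=B(\zeta,2^{-l})$ satisfy
\[
\lim_{l\to\infty}\mu\bigl(\hit_{B_l}>t/\mu(B_l)\bigr)=e^{-t}\qquad\text{for all }t>0.
\]

\begin{definition}\label{def:admit}
The pair \emph{admits the limit} $\Gamma$ if either~\eqref{eq:stdf} holds, or $\mathcal E$ and~\eqref{eq:evl} hold and $\Gamma(\tau)=\lim_{c\downarrow0}(1-K(c\tau))/c$. The limit is \emph{trivial} if $\Gamma(\tau)=\max(\tau_1,\tau_2)$, which is the case of complete dependence.
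\end{definition}

For almost every $\zeta$, the limit in $c$ exists automatically under $\mathcal{E}$ and~\eqref{eq:evl}; see Proposition~\ref{prop:tangential}. When $-\log K$ is $1$-homogeneous, as in~\cite{AFFT,Cor}, it equals $-\log K$.

A \emph{blow-up} at $\zeta$ is a sequence of integers $n_j$ and radii $r_j\to0$ such that $n_j\mu(\zeta+r_j\,\cdot\,)$ converges vaguely to a non-zero Radon measure $\nu$ on $\R^k$. Since $\mu$ has no atoms, $n_j\to\infty$, and the set $\Tan(\mu,\zeta)$ of these limits is the set of tangent measures of~\cite{Pre}. For such a measure we write
\[
F_i(q)=\nu(Q_i\leq q),\qquad G_i(t)=\inf\{q\geq0:F_i(q)\geq t\}.
\]
If $\nu$ is infinite and $F_1,F_2$ are continuous with $F_i(0)=0$, we set
\begin{equation}\label{eq:gammanu}
\Gamma^\nu(\tau)=\nu\bigl(F_1(Q_1)<\tau_1\ \text{ or }\ F_2(Q_2)<\tau_2\bigr).
\end{equation}
For Lebesgue measure $\Leb_V$ on an $m$-dimensional subspace $V$ with unit sphere $\mathbb{S}_V$, polar coordinates give
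\begin{equation}\label{eq:gammaV}
\Gamma_V(\tau):=\Gamma^{\Leb_V}(\tau)=\int_{\mathbb S_V}\max_{i=1,2}\frac{\tau_i\,Q_i(\theta)^{-m/2}}{\int_{\mathbb S_V}Q_i^{-m/2}}\,d\theta .
\end{equation}

\begin{theorem}\label{thm:main}
For $\mu$-almost every $\zeta$ the following holds. Let $\psi_1,\psi_2$ peak at $\zeta$ and admit a non-trivial limit $\Gamma$. Assume one of the following:
\begin{enumerate}[(i)]
\item $k=2$;
\item the support of every $\nu\in\Tan(\mu,\zeta)$ has non-empty interior;
\item some $\psi_3$ peaks at $\zeta$ with shape $\alpha Q_1+\beta Q_2$, where $\alpha\beta\neq0$, and $(\psi_1,\psi_3)$ admits a limit.
\end{enumerate}
Then there is a subspace $V\subset\R^k$ of dimension $m\geq2$ such that $\Leb_V\in\Tan(\mu,\zeta)$ and $\Gamma=\Gamma_V$. If $\dim_\mu(\zeta)$ exists, it equals $m$. In cases (i) and (ii), $V=\R^k$.
\end{theorem}

The exceptional set does not depend on the observables. Assumption (ii) holds for doubling measures of full support.

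\begin{example}[The arcsine family]\label{ex:arcsine}
Let $k=2$. Choose coordinates and scale the shapes so that $Q_1=x_1^2+x_2^2$ and $Q_2=x_1^2+\lambda x_2^2$ with $\lambda>1$. For Lebesgue measure, $F_2(Q_2)/F_1(Q_1)=\lambda^{-1/2}(\cos^2\theta+\lambda\sin^2\theta)$. Hence
\[
\Gamma_{\R^2}(\tau)=\int\max(\tau_1,\tau_2/w)\,h(dw),\qquad
h(dw)=\frac{dw}{\pi\sqrt{(w-\lambda^{-1/2})(\lambda^{1/2}-w)}} .
\]
The spectral measure in the normalisation of~\cite{Cor} is the image of $\max(1,1/w)\,h(dw)$ under $w\mapsto(1,w)/\min(1,w)$. By Theorem~\ref{thm:main}, these are the only non-trivial limits at typical points of a surface.
\end{example}

\section{Dependence functions of tangent measures}

\subsection{Tangent measures and dimension}

We use three standard facts, valid for any Radon measure $\mu$ on $\R^k$ when arbitrary positive factors are allowed in place of $n_j$. See~\cite[Theorems 2.5 and 2.12]{Pre} and~\cite[Chapter 14]{Mat}.
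\begin{enumerate}[(T1)]
\item $\Tan(\mu,\zeta)\neq\emptyset$ for $\mu$-almost every $\zeta$.
\item For $\mu$-almost every $\zeta$, if $\nu\in\Tan(\mu,\zeta)$ and $y\in\supp\nu$, then $\nu(y+\cdot\,)\in\Tan(\mu,\zeta)$ and $\Tan(\nu,y)\subset\Tan(\mu,\zeta)$.
\item If $\mu'\ll\mu$ is Radon, then $\Tan(\mu',\zeta)=\Tan(\mu,\zeta)$ for $\mu'$-almost every $\zeta$.
\end{enumerate}
The set $\Tan(\mu,\zeta)$ is invariant under dilations and under multiplication by positive constants. We call $\nu$ \emph{centred} if $0\in\supp\nu$. The next lemma is an elementary case of the principle that dimension is an average over scales (compare~\cite{Hoc}).

\begin{lemma}\label{lem:dim}
The following holds for $\mu$-almost every $\zeta$ at which $\dim_\mu(\zeta)$ exists. Suppose that there are $s,c>0$ with
\[
\nu(B(0,R))\geq cR^s\,\nu(B(0,1))\quad\text{for all $R\geq1$ and all centred }\nu\in\Tan(\mu,\zeta).
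\]
Then $\dim_\mu(\zeta)\geq s$. The same is true with the inequalities for $\nu$ and for $\dim_\mu(\zeta)$ both reversed.
\end{lemma}

\begin{proof}
Restrict $\mu$ to a chart and put
\[
a_l(\zeta)=\log_2\frac{\mu(B(\zeta,2^{-l}))}{\mu(B(\zeta,2^{-l-1}))}\geq0 .
\]
Partition $\R^k$ into congruent cubes $D$ of diameter $2^{-l-2}$, and let $D^*$ be the $2^{-l}$-neighbourhood of $D$. On $D$ we have $2^{a_l}\leq\mu(D^*)/\mu(D)$, so $\int2^{a_l}d\mu\leq\sum_D\mu(D^*)\leq C_k$. Thus the $a_l$ are uniformly integrable, and the complement of
\[
E_{l,p}=\{a_{l'}\leq p+|l'-l|\text{ for all }l'\geq0\}
\]
has measure at most $3C_k2^{-p}$. If $\zeta\in E_{l_j,p}$ with $l_j\to\infty$, then the measures $\mu(\zeta+2^{-l_j}\cdot\,)/\mu(B(\zeta,2^{-l_j}))$ have a subsequence converging to a centred tangent measure.

For $N\in\mathbb{N}$ and rational $s'$, put $b_l=(a_l+\dots+a_{l+N-1})/N$. Let $Z$ be the Borel set of points $\zeta$ with $\dim_\mu(\zeta)<s'$ such that, for each $p$, we have $b_l(\zeta)\geq s'$ for all large $l$ with $\zeta\in E_{l,p}$. By the compactness just noted and dilation invariance, any point violating the first assertion lies in such a set: take $\dim_\mu(\zeta)<s'<s$ and $N$ large.

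On $Z$ we have $(s'-b_l)^+\to0$ in measure, hence in $L^1$. The Ces\`aro means of $b_l$ converge to $\dim_\mu$ pointwise on $Z$, hence in $L^1$. So $\int_Z\dim_\mu d\mu\geq s'\mu(Z)$, which forces $\mu(Z)=0$. The reverse assertion follows in the same way, using $(b_l-s')^+$.
\end{proof}

We call $\zeta$ \emph{typical} if it satisfies (T1), (T2) and Lemma~\ref{lem:dim}, and the upper local dimension at $\zeta$ is at most $k$. Almost every point is typical. Until the end of Section~4 we fix a typical $\zeta$.

\subsection{Ranks}

Let $\psi_i=g_i\circ\rho_i$, $i=1,\dots,d$, peak at $\zeta$. Let $s_i$ be the quantile function of $\rho_i$ under $\mu$. Breaking ties by an independent uniform variable, we obtain variables $W_i$, uniform on $(0,1)$, with $\rho_i=s_i(W_i)$. Every sublevel set $U$ of $\rho_i$ coincides almost surely with $\{W_i<\mu(U)\}$. Let $\Lambda_n$ be $n$ times the law of $(nW_1,\dots,nW_d)$, and put
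\[
\Gamma_n(\tau)=\Lambda_n(t_1<\tau_1\text{ or }t_2<\tau_2).
\]
If thresholds exist, then $n\mu(U_n(\tau))=\Gamma_n(\tau)+o(1)$.

Consider a blow-up with limit $\nu$. Since $\rho_i(\zeta+r_jx)/r_j^2\to Q_i(x)$ locally uniformly, $n_j$ times the law of $(\rho_i/r_j^2)_i$ converges vaguely on $[0,\infty)^d$ to $(Q_1,\dots,Q_d)_*\nu$. In particular, if $t<\nu(\R^k)$, there is $R$ such that
\begin{equation}\label{eq:inball}
\{n_jW_i<t\}\subset B(\zeta,Rr_j)\qquad\text{for all large $j$ and all $i$}.
\end{equation}

\begin{lemma}\label{lem:sklar}
Suppose that $\nu$ is infinite. Every subsequence of $\Lambda_{n_j}$ has a vague limit point $\Lambda$ on $[0,\infty)^d$. Each such $\Lambda$ has Lebesgue marginals and satisfies
\begin{equation}\label{eq:sklar}
(G_1\times\dots\times G_d)_*\Lambda=(Q_1,\dots,Q_d)_*\nu .
\end{equation}
If $\nu$ gives no mass to the level sets of $Q_1$ and $Q_2$, then $\Gamma_{n_j}\to\Gamma^\nu$.
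\end{lemma}

\begin{proof}
The marginals of $\Lambda_n$ are Lebesgue measure on $(0,n)$, which gives compactness. The ball in~\eqref{eq:inball} lies in a sublevel set of each $\rho_i$ of measure $O(1/n_j)$. So a bound on one coordinate bounds the others, no mass escapes, and $\Lambda$ has Lebesgue marginals.

The monotone functions $t\mapsto s_i(t/n_j)/r_j^2$ converge to $G_i$ at its continuity points. Each $G_i$ is finite, tends to infinity and has countably many discontinuities. The continuous mapping theorem gives~\eqref{eq:sklar}. In the last case $F_i(G_i(t))=t$, so the first two coordinates of $\Lambda$ are distributed as $(F_1(Q_1),F_2(Q_2))$ under $\nu$.
\end{proof}

\begin{definition}
A $1$-homogeneous function $\Gamma$ is the \emph{tangential dependence function} of $(\psi_1,\psi_2)$ if $\Gamma_{n_j}(\tau)\to\Gamma(\tau)$ for every blow-up, with limit $\nu$ say, and every $\tau$ with $\max_i\tau_i<\nu(\R^k)$.
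\end{definition}

Every $\tau$ is covered by some blow-up, because $n_j$ can be multiplied by any positive integer.

\begin{proposition}\label{prop:tangential}
If~\eqref{eq:stdf} holds, or if $\mathcal{E}$ and~\eqref{eq:evl} hold, then the function $\Gamma$ of Definition~\ref{def:admit} exists and is the tangential dependence function of the pair.
\end{proposition}

\begin{proof}
Exceedance sets of one observable are nested, so~\eqref{eq:thresholds} gives
\begin{equation}\label{eq:scaling}
\mu\bigl(U_n(\tau)\,\triangle\,U_{\lfloor cn\rfloor}(c\tau)\bigr)=o(1/n)\qquad(c>0).
\end{equation}
Under~\eqref{eq:stdf} this yields homogeneity, and the claim follows.

For the second case we use the identity $\mu(\hit_B=j)=\mu(B\cap\{\hit_B\geq j\})$, as in~\cite{HLV}. It gives
\begin{equation}\label{eq:kac}
\mu(N<\hit_B\leq2N)\leq N\mu(B\cap\{\hit_B>N\})\leq\mu(\hit_B\leq N)\leq N\mu(B).
\end{equation}
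The first inequality and $\mathcal{E}$ imply
\[
\limsup_{l\to\infty}\frac{\mu\bigl(B_l\cap\{\hit_{B_l}\leq t/\mu(B_l)\}\bigr)}{\mu(B_l)}\leq1-\frac{e^{-t}-e^{-2t}}{t}\leq2t .
\]
Take a blow-up and $\tau$ with $\max_i\tau_i<\nu(\R^k)$. By~\eqref{eq:inball}, the set $U=U_{n_j}(\tau)$ lies in a ball $B=B_{l_j}$ of radius comparable to $r_j$. Then $n_j\mu(B)\leq A$ for some constant $A$. We have $U\cap\{\hit_U\leq N\}\subset B\cap\{\hit_B\leq N\}$. The last two inequalities of~\eqref{eq:kac}, applied to $U$, therefore give
\begin{equation}\label{eq:firstorder}
\limsup_{j\to\infty}\bigl|\mu(\hit_U\leq\lfloor cn_j\rfloor)-c\,\Gamma_{n_j}(\tau)\bigr|\leq2c^2A^2\qquad(c>0).
\end{equation}
So far we have used only $\mathcal{E}$. By~\eqref{eq:evl} and~\eqref{eq:scaling}, $\mu(\hit_U\leq\lfloor cn_j\rfloor)\to1-K(c\tau)$. Hence every limit point of $\Gamma_{n_j}(\tau)$ lies within $2cA^2$ of $(1-K(c\tau))/c$. Letting $c\to0$ shows that both limits exist and agree. The limit in $c$ is clearly homogeneous in $\tau$.
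\end{proof}

\begin{lemma}\label{lem:h}
Suppose that the pair has a non-trivial tangential dependence function $\Gamma$. Then every $\nu\in\Tan(\mu,\zeta)$ is infinite. There is a probability measure $h$, compactly supported in $(0,\infty)$ and not a point mass, such that for every $\Lambda$ in Lemma~\ref{lem:sklar} the first two coordinates are distributed as $(t,tw)$ under $dt\,h(dw)$.
\end{lemma}

\begin{proof}
The function $\Gamma$ is monotone, homogeneous and at least $\max(\tau_1,\tau_2)$. So non-triviality means that $\Gamma(1,1)>1$. By~\eqref{eq:inball}, $t\,\Gamma(1,1)\leq\nu(\R^k)$ for every $t<\nu(\R^k)$. Hence $\nu$ is infinite.

The bivariate marginal of $\Lambda$ gives mass $\tau_1+\tau_2-\Gamma(\tau)$ to $(0,\tau_1)\times(0,\tau_2)$. It is therefore determined by $\Gamma$ and homogeneous, which gives the product form. If $h$ were a point mass, the Lebesgue marginals would force $h=\delta_1$, and $\Gamma$ would be trivial.

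Finally, $C^{-1}Q_1\leq Q_2\leq CQ_1$ and~\eqref{eq:sklar} give $G_2(tw)\leq CG_1(t)$ and $G_1(t/w)\leq CG_2(t)$ for $dt\,h(dw)$-almost all $(t,w)$. As the $G_i$ are finite and tend to infinity, $w$ and $1/w$ are essentially bounded.
\end{proof}

\section{Rigidity of the spectral measure}\label{sec:rigidity}

We prove Theorem~\ref{thm:main} assuming only that the pairs in its statement have tangential dependence functions. This suffices by Proposition~\ref{prop:tangential}, and it is the form used in Section~5. Let $h$ be as in Lemma~\ref{lem:h}. Write $\Omega=\supp h$, and let $w_-<w_+$ be its least and greatest elements.

\subsection{Tangent measures of least span}

Let $V$ be a linear subspace of least dimension that carries an element of $\Tan(\mu,\zeta)$, and put $m=\dim V$. Fix such an element $\nu$ and put $S=\supp\nu$. By (T2) we may assume that $0\in S$. Since $\nu$ is infinite, $m\geq1$.

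Call a Borel set $A\subset V$ \emph{thin} if for each $y\in A$ there is a hyperplane $P$ of $V$ with $\dist(z-y,P)=o(|z-y|)$ as $z\to y$ in $A$. Points and $C^1$ hypersurfaces of $V$ are thin.

\begin{lemma}\label{lem:thin}
Thin sets are $\nu$-null. If a smooth function on an open set $O\subset V$ vanishes on $S\cap O$, then so do all its derivatives.
\end{lemma}

\begin{proof}
Suppose that $A$ is thin and $\nu(A)>0$. By (T1) and (T3), at some $y\in A\cap S$ the measures $\nu$ and $\nu|_A$ have a common tangent measure. It is carried by a hyperplane of $V$, and it belongs to $\Tan(\mu,\zeta)$ by (T2). This contradicts the choice of $V$.

If the gradient of the function were non-zero at some $y\in S\cap O$, a neighbourhood of $y$ in $S$ would be thin and of positive measure. So the gradient vanishes on $S\cap O$, and we can iterate.
\end{proof}

For $y\in S$ put $F_i^y(q)=\nu(Q_i(\cdot-y)\leq q)$. Ellipsoids are $\nu$-null, so this function is jointly continuous in $(y,q)$. It is positive for $q>0$. Define
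\[
\Psi_y(x)=\bigl(F_1^y(Q_1(x-y)),\,F_2^y(Q_2(x-y))\bigr),\qquad
w(x,y)=\frac{F_2^y(Q_2(x-y))}{F_1^y(Q_1(x-y))}\quad(x\neq y).
\]
Apply Lemmas~\ref{lem:sklar} and~\ref{lem:h} to the tangent measure $\nu(y+\cdot\,)$. They show that
\begin{equation}\label{eq:law}
\text{for every $y\in S$, the map $\Psi_y$ under $\nu$ is distributed as $(t,tw)$ under }dt\,h(dw).
\end{equation}
Since $\Psi_y$ is continuous and proper, it follows that
\begin{equation}\label{eq:cone}
\Psi_y(S)=\mathcal{C}:=\{(t,tw):t\geq0,\ w\in\Omega\}\qquad\text{for every }y\in S .
\end{equation}
If $Q_1$ and $Q_2$ were proportional on $V$, we would have $w\equiv1$. So they are not, and $m\geq2$.

We first exclude empty annuli. The argument rests on the classical fact that a convex function is differentiable outside a set of codimension one~\cite{Zaj}, and we prove the version that we need.

\begin{lemma}\label{lem:gaps}
For every $y\in S$, the functions $F_1^y$ and $F_2^y$ are homeomorphisms of $[0,\infty)$.
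\end{lemma}

\begin{proof}
By symmetry it is enough to treat $F_1$. Suppose that $F_1^{y_0}=t_0$ on $[q,q']$, where $0<q<q'$. The set $L=S\cap\{Q_1(\cdot-y_0)\leq q\}$ is compact and open in $S$, and $\nu(L)=t_0>0$. We measure distances with $Q_1$. For $y\in S$ near $y_0$, all of $L$ is strictly closer to $y$ than all of $S\setminus L$.

Fix such a $y$ and $w\in\Omega$. By~\eqref{eq:cone}, for each $t<t_0$ some point of $L$ is mapped by $\Psi_y$ to $(t,tw)$. Letting $t\uparrow t_0$, we find $x\in L$ with $\Psi_y(x)=(t_0,t_0w)$. Since $t_0=\nu(L)$, this $x$ is a farthest point of $L$ from $y$. Taking $w=w_-$ and $w=w_+$ gives two different farthest points.

Let $x(y)\neq x'(y)$ be the lexicographically least and greatest farthest points. By Lusin's theorem, both are continuous in $y$ on a compact set $A\subset S$ near $y_0$ with $\nu(A)>0$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $Q_1$, and put $\phi(y)=\max_{x\in L}(Q_1(x)-2\langle x,y\rangle)$. For $y,z\in A$,
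\[
-2\langle x(y),z-y\rangle\leq\phi(z)-\phi(y)\leq-2\langle x(z),z-y\rangle ,
\]
and the same holds with $x'$. Subtracting gives $\langle x(y)-x'(y),z-y\rangle=o(|z-y|)$ as $z\to y$ in $A$. So $A$ is thin, contrary to Lemma~\ref{lem:thin}.
\end{proof}

In the next lemma we differentiate spherical means with respect to their centre. This device is familiar from the study of injectivity sets for the spherical Radon transform~\cite{AQ}.

\begin{lemma}\label{lem:uncountable}
The set $\Omega$ is uncountable.
\end{lemma}

\begin{proof}
A countable compact set with at least two points has two isolated points. Suppose that $w'<w''$ are isolated in $\Omega$. Let $S'$ and $S''$ be the subsets of $S\setminus\{0\}$ where $w(\cdot,0)$ equals $w'$ and $w''$. They are non-empty and open in $S$. Put
\[
\sigma=\frac{\nu|_{S''}}{h(\{w''\})}-\frac{\nu|_{S'}}{h(\{w'\})},\qquad
\Phi(y)=\int\phi(Q_1(x-y))\,d\sigma(x),\qquad\phi\in C_c^\infty(0,\infty).
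\]
For small $y$, the integrand is supported in a fixed compact set not containing $0$. For $x\in S$ in that set and small $y\in S$, the function $w(x,y)$ is uniformly continuous and takes values in $\Omega$. So, once $y$ is small enough, $w(x,y)=w'$ if and only if $w(x,0)=w'$, and likewise for $w''$. By~\eqref{eq:law}, the two parts of $\sigma$ contribute equally to $\Phi(y)$. Thus $\Phi=0$ on $S$ near $0$, and Lemma~\ref{lem:thin} shows that all derivatives of $\Phi$ vanish at $0$.

Use coordinates on $V$ in which $Q_1(x)=|x|^2$. For a multi-index $\kappa$, the derivative $\partial^\kappa[\phi(|x|^2)]$ equals $2^{|\kappa|}x^\kappa\phi^{(|\kappa|)}(|x|^2)$ plus a linear combination of terms $x^{\kappa'}\phi^{(j)}(|x|^2)$ with $|\kappa'|<|\kappa|$. Replace $\phi$ by a high derivative of itself and use induction on $|\kappa|$. We find that for each $\kappa$ there is $N$ with
\[
\int x^\kappa\phi^{(N)}(Q_1)\,d\sigma=0\qquad\text{for all }\phi\in C_c^\infty(0,\infty).
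\]
A distribution whose $N$-th derivative vanishes is a polynomial. Hence, for every polynomial $P$ on $V$, the measure $(Q_1)_*(P\sigma)$ has a polynomial density on $(0,\infty)$.

By Lemma~\ref{lem:gaps}, we have $Q_2=X(Q_1)$ on $S'$ and $Q_2=Y(Q_1)$ on $S''$, for continuous functions $X<Y$. Taking $P=Q_2^n$ gives $(Y^n-X^n)\,dF_1^0=p_n(q)\,dq$, with polynomials $p_n$ and $p_1\neq0$. Therefore $p_2=p_1(X+Y)$ and $p_3=p_1(X^2+XY+Y^2)$. It follows that the polynomial
\[
p_1(Q_1)^2\,Q_2^2-(p_1p_2)(Q_1)\,Q_2+(p_2^2-p_1p_3)(Q_1)
\]
vanishes on $S'$. By Lemma~\ref{lem:thin} it vanishes on all of $V$. But $Q_1$ and $Q_2$ are not proportional on $V$, so the image of $V$ under $(Q_1,Q_2)$ has interior. This forces $p_1=0$, a contradiction.
\end{proof}

\subsection{Two observables}

In this subsection we scale $Q_2$ so that $Q_2/Q_1$ has range $[1,\lambda]$ on $V\setminus\{0\}$, with $\lambda>1$.

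\begin{proposition}\label{prop:plane}
If $m=2$, then $S$ has non-empty interior in $V$.
\end{proposition}

\begin{proof}
Choose coordinates with $Q_1=x_1^2+x_2^2$ and $Q_2=x_1^2+\lambda x_2^2$. The horizontal and vertical lines through $y\in S$ bound four closed quadrants. By Lemma~\ref{lem:gaps}, $\Psi_y$ maps each quadrant homeomorphically onto a closed subset of $\R^2$. By~\eqref{eq:cone}, $\mathcal{C}$ is the union of four closed sets, namely the images under $\Psi_0$ of the parts of $S$ in the quadrants at $0$. If $\Omega$ contains an interval, one of these sets has interior, and then so does $S$.

Suppose instead that $\Omega$ is totally disconnected. We shall reach a contradiction. For each $v\in\Omega$, the segment $\{(t,tv):1\leq t\leq2\}$ is covered by the four closed sets, so one of them contains a non-degenerate subsegment. This lifts to a continuous injective map $\gamma_v\colon[0,1]\to S$. The arcs $\gamma_v$ are pairwise disjoint, since their images under $\Psi_0$ are. The set $\Omega$ is uncountable and $C([0,1],V)$ is separable. Hence there are $v\in\Omega$ and distinct $v_j\in\Omega\setminus\{v\}$ with $\gamma_{v_j}\to\gamma_v$ uniformly.

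Now move the centre to $y=\gamma_v(1/2)\in S$. Fix $q>0$ smaller than both $Q_1(\gamma_v(0)-y)$ and $Q_1(\gamma_v(1)-y)$. For large $j$, the arc $\gamma=\gamma_{v_j}$ avoids $y$. It has its endpoints outside the circle $\{Q_1(\cdot-y)=q\}$ and its midpoint inside. So it meets this circle, and $Q_1(\cdot-y)$ attains its minimum over $\gamma$ at a point $x$ that is not an endpoint.

The function $w(\cdot,y)$ is continuous on $\gamma$ with values in $\Omega$, so it is constant there. Thus $Q_2(\cdot-y)$ is a function of $Q_1(\cdot-y)$ on $\gamma$. If $x$ lay in an open quadrant at $y$, the pair $(Q_1,Q_2)(\cdot-y)$ would be injective near $x$. Then $Q_1(\cdot-y)$ would be injective along $\gamma$ near $x$, which is impossible at an interior minimum.

So $x$ lies on the horizontal or the vertical line through $y$. It therefore minimises or maximises $Q_2(\cdot-y)$ on the circle through $x$ centred at $y$. By~\eqref{eq:cone} and Lemma~\ref{lem:gaps}, $w(\cdot,y)$ takes every value in $\Omega$ on that circle. Hence the constant value of $w(\cdot,y)$ on $\gamma$ is $w_-$ or $w_+$.

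We have found infinitely many disjoint arcs that meet the set
\[
\{z:Q_1(z-y)=q,\ w(z,y)\in\{w_-,w_+\}\}.
\]
This set has at most eight points, which is the desired contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} in cases (i) and (ii)]
In both cases $V=\R^k$, so everything above applies to every centred tangent measure. In both cases $S$ also has non-empty interior $O$. Define $s$ by $\lambda^{s/2}=w_+/w_-$.

Let $y\in S$ and $q>0$. By~\eqref{eq:cone} and Lemma~\ref{lem:gaps}, the values of $w(\cdot,y)$ on $S\cap\{Q_1(\cdot-y)=q\}$ are exactly the elements of $\Omega$. There $q\leq Q_2(\cdot-y)\leq\lambda q$, so $F_2^y(\lambda q)\geq w_+F_1^y(q)$ and $F_2^y(q)\leq w_-F_1^y(q)$. Hence
\begin{equation}\label{eq:growth}
F_2^y(\lambda q)\geq\lambda^{s/2}F_2^y(q),
\end{equation}
with equality if the whole ellipsoid $\{Q_1(\cdot-y)=q\}$ lies in $S$.

For $y\in O$, equality holds for all small $q$. So $r^{-s}\nu(B(y,r))$ stays between two positive constants, depending on $y$, as $r\to0$. By the differentiation theorem for Radon measures, $r^{-k}\nu(B(y,r))$ has a finite limit at Lebesgue-almost every $y$, and a positive (possibly infinite) limit at $\nu$-almost every $y$. Therefore $s=k$.

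Now $\nu$ has finite upper density at every point of $O$, so it is absolutely continuous there. At a Lebesgue point where its density is positive, Lebesgue measure is a tangent measure of $\nu$. By (T2) it lies in $\Tan(\mu,\zeta)$, and Lemma~\ref{lem:sklar} gives $\Gamma=\Gamma_{\R^k}$. Finally,~\eqref{eq:growth} holds with $s=k$ and $y=0$ for every centred tangent measure. By Lemma~\ref{lem:dim}, $\dim_\mu(\zeta)=k$ if it exists.
\end{proof}

\subsection{Three observables}

\begin{lemma}\label{lem:power}
In case (iii) there is $\gamma>0$ such that every centred measure in $\Tan(\mu,\zeta)$ satisfies $F_1(q)=Cq^{1/\gamma}$, with $C>0$ depending on the measure.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sklar} with $d=3$ to a centred tangent measure. As in Lemma~\ref{lem:h}, the first and third coordinates of $\Lambda$ are distributed as $(t,tw)$ under $dt\,h'(dw)$. Here $h'$ is compactly supported in $(0,\infty)$ and does not depend on the tangent measure. By~\eqref{eq:sklar}, $G_3(t_3)=\alpha G_1(t_1)+\beta G_2(t_2)$ holds $\Lambda$-almost everywhere. Disintegrate over $t_1$. For almost every $t$, the law of $G_3(tw)$ under $h'$ is then the law of $\alpha G_1(t)+\beta G_2(tw)$ under $h$.

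Let $e^{a(p)}$ be the $p$-quantile of $h$. Let $e^{b(p)}$ be the $p$-quantile of $h'$ if $\beta>0$, and its $(1-p)$-quantile if $\beta<0$. Two functions on $(0,1)$ that are monotone in the same direction and have the same law agree almost everywhere. Hence the functions $L_i(u)=G_i(e^u)$ satisfy
\begin{equation}\label{eq:functional}
L_3(u+b)=\alpha L_1(u)+\beta L_2(u+a)
\end{equation}
with $(a,b)=(a(p),b(p))$, for almost all $(u,p)$.

Convolve the $L_i$ with a smooth compactly supported probability density, keeping the notation. They remain non-decreasing, with limits $0$ at $-\infty$ and $\infty$ at $+\infty$. Now~\eqref{eq:functional} holds for all $u$ and all $(a,b)$ in the support $\Sigma$ of the law of $(a(p),b(p))$. The compact set $\Sigma$ depends only on $h$, $h'$ and $\beta$. It is infinite by Lemma~\ref{lem:uncountable}. Fix points $(a_0+a_j,b_0+b_j)\to(a_0,b_0)$ of $\Sigma$ such that $(a_j,b_j)\neq0$ and $(a_j,b_j)/|(a_j,b_j)|$ converges, to $(a_*,b_*)$ say.

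Put $X(u)=\beta L_2(u+a_0)$ and $Y(u)=L_3(u+b_0)$. Then
\[
Y-X=\alpha L_1,\qquad Y(u+b_j)-Y(u)=X(u+a_j)-X(u).
\]
At first order, $b_*Y'=a_*X'$. None of $X$, $Y$, $L_1$ is constant, so $a_*b_*\neq0$ and $Y'=cX'$ with $c=a_*/b_*\neq0,1$. At second order,
\[
\frac{cb_j-a_j}{b_j^2}\,X'(u)+\frac{c-c^2}{2}\,X''(u)\longrightarrow0\qquad\text{for every }u .
\]
Evaluating at a point where $X'\neq0$ shows that $\gamma=\lim_j2(cb_j-a_j)/((c^2-c)b_j^2)$ exists. Then $X''=\gamma X'$. The number $\gamma$ depends neither on the tangent measure nor on the convolution kernel.

Since $\alpha L_1'=(c-1)X'$ and $L_1(-\infty)=0$, we get $\gamma>0$, and $L_1$ is a multiple of $e^{\gamma u}$. Shrinking the kernel shows that $G_1(t)$ is a positive multiple of $t^\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} in case (iii)]
We finish with the Gaussian argument of Kirchheim and Preiss~\cite{KP}. Let $\nu$ and $V$ be as in Section~4.1. By Lemma~\ref{lem:power}, $F_1^y(q)=C_yq^{1/\gamma}$ for each $y\in S$. Letting $q\to\infty$ shows that $C_y$ does not depend on $y$. Thus, for $t>0$, the real analytic function
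\[
\Phi_t(y)=\int e^{-tQ_1(x-y)}\,d\nu(x),\qquad y\in V,
\]
is constant on $S$. By Lemma~\ref{lem:thin} it is constant on $V$. As $t\to\infty$, the measures $t^{m/2}\Phi_t\Leb_V$ converge vaguely to a positive multiple of $\nu$. Hence $\nu$ is a multiple of $\Leb_V$, and $1/\gamma=m/2$. Lemma~\ref{lem:sklar} gives $\Gamma=\Gamma_V$. Lemma~\ref{lem:power} and both parts of Lemma~\ref{lem:dim} give $\dim_\mu(\zeta)=m$ if it exists.
\end{proof}

\section{Consequences for SRB measures}

Let $f$ be a $C^2$ diffeomorphism. By an SRB measure we mean a compactly supported ergodic measure that has a positive Lyapunov exponent and absolutely continuous conditional measures on unstable manifolds.

Condition $\mathcal{E}$ is known for many of these. Suppose that $f$ is modelled by a Young tower with exponential tails and one-dimensional unstable manifolds. The main theorem of~\cite{CC} says that, for centres outside a set of measure $O(r^b)$, the number of visits to $B(\zeta,r)$ up to time $t/\mu(B(\zeta,r))$ is Poisson with mean $t$ up to an error $O(r^a)$, where $a,b>0$. By the Borel--Cantelli lemma, $\mathcal E$ then holds almost everywhere. This covers Axiom A attractors with one-dimensional unstable manifolds, and H\'enon maps with Benedicks--Carleson parameters.

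\begin{lemma}\label{lem:srb}
Let $\mu$ be an SRB measure. For $\mu$-almost every $\zeta$ the following hold.
\begin{enumerate}[(a)]
\item There is $e\neq0$ such that every $\nu\in\Tan(\mu,\zeta)$ is invariant under translation by $\R e$. For every blow-up and every pair peaking at $\zeta$, we have $\Gamma_{n_j}\to\Gamma^\nu$.
\item If $\dim_\mu(\zeta)$ exists and is not $1$, there is a plane $\Pi\subset\R^k$ such that every pair with trivial tangential dependence function has shapes that are proportional on $\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Pesin theory~\cite{BP}, almost all of $\X$ is covered by countably many sets $A$ of the following kind. In a chart, $A$ is a disjoint union of graphs of $C^1$ maps $\gamma_z$ over an open disc $D$, with uniformly bounded derivatives. Moreover, $\mu|_A$ is absolutely continuous with respect to a finite measure $\mu'=\int(\mathrm{id},\gamma_z)_*\Leb_D\,d\pi(z)$. By (T3) it suffices to prove the invariance for $\mu'$.

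Define a vector field on $A$ by $E(u,\gamma_z(u))=\partial_{u_1}(u,\gamma_z(u))$. Integrating along each graph gives $\int\nabla\phi\cdot E\,d\mu'=0$ for every test function $\phi$ supported over $D$. Let $\zeta$ be a Lebesgue point of $E$ for $\mu'$. Apply the identity to $\phi((\cdot-\zeta)/r_j)$, multiply by $n_jr_j$, and pass to the limit along a blow-up. We obtain $\int\nabla\phi\cdot E(\zeta)\,d\nu=0$, which is the invariance with $e=E(\zeta)$. Such a $\nu$ is infinite and gives no mass to ellipsoids, so Lemma~\ref{lem:sklar} applies.

(b) If every centred tangent measure were carried by $\R e$, each would be a multiple of length, and Lemma~\ref{lem:dim} would give $\dim_\mu(\zeta)=1$. So the support of some tangent measure $\nu$ contains two different lines $\R e$ and $y+\R e$. Let $\Pi$ be their span. If $\Gamma^\nu$ is trivial, then $F_1(Q_1)=F_2(Q_2)$ on $\supp\nu$. On $\R e$ this reads $F_1(q)=F_2(cq)$, with $c=Q_2(e)/Q_1(e)$. Since $F_2$ is strictly increasing, $Q_2=cQ_1$ on $y+\R e$, and hence on $\Pi$.
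\end{proof}

For a non-zero Radon measure $\nu$ invariant under $\R e$, the functions $F_i$ are continuous, and strictly increasing where positive. So the set in~\eqref{eq:gammanu} is a union of two solid ellipsoids that depend continuously on $(\nu,Q_1,Q_2)$ and have $\nu$-null boundaries. It follows that
\begin{equation}\label{eq:cont}
\Gamma^\nu(\tau)\text{ is continuous in $(\nu,Q_1,Q_2)$ on this class of measures.}
\end{equation}

\begin{theorem}\label{thm:surface}
Let $\mu$ be an SRB measure of a $C^2$ surface diffeomorphism. For $\mu$-almost every $\zeta$, the following holds for every pair peaking at $\zeta$ with non-proportional shapes.
\begin{enumerate}[(a)]
\item If $\mu$ is absolutely continuous, the pair has the stable tail dependence function of Example~\ref{ex:arcsine}.
\item Otherwise the pair has no stable tail dependence function. If $\mathcal{E}$ holds at $\zeta$, it has no extreme value law either.
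\end{enumerate}
\end{theorem}

\begin{proof}
(a) At a Lebesgue point with positive density, $n\mu(\zeta+n^{-1/2}\,\cdot\,)$ converges to a multiple of area. So $\Gamma_n\to\Gamma_{\R^2}$ by Lemma~\ref{lem:sklar}. Ellipses have zero area, so $n\mu(\rho_i=s_i(\tau_i/n))\to0$, and the numbers $g_i(s_i(\tau_i/n))$ are thresholds.

(b) The entropy of an SRB measure is the sum of its positive exponents. Ruelle's inequality for $f^{-1}$ then shows that the exponents satisfy $\chi^-<0<\chi^+\leq|\chi^-|$, and that the entropy is $\chi^+$. By Young's formula~\cite{You},
\[
\dim_\mu(\zeta)=1+\chi^+/|\chi^-|\qquad\text{almost everywhere}.
\]
If this equals $2$, the entropy formula holds for both $f$ and $f^{-1}$, and $\mu$ is absolutely continuous by Ledrappier's theorem~\cite{Led}. So here $1<\dim_\mu(\zeta)<2$. Theorem~\ref{thm:main}(i) excludes a non-trivial tangential dependence function, and Lemma~\ref{lem:srb}(b) excludes the trivial one. Proposition~\ref{prop:tangential} completes the proof.
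\end{proof}

\begin{example}[The H\'enon attractor]
Let $f(x_1,x_2)=(1-ax_1^2+x_2,\,bx_1)$ with Benedicks--Carleson parameters, and let $\mu$ be its SRB measure. Since $\chi^++\chi^-=\log|b|<0$, its dimension lies in $(1,2)$. In particular $\mu$ is singular and gives no mass to circles. So thresholds exist for
\[
\psi_1(x)=-\log|x-\zeta|,\qquad\psi_2(x)=-\log|x-f(\zeta)| .
\]
Replacing $\psi_2$ by $\psi_2\circ f$ changes $\mu(M_n\leq u_n(\tau))$ by $O(1/n)$. The new observable peaks at $\zeta$ with shape $|Df_\zeta v|^2$. The rows of $Df_\zeta$ have different lengths, so this shape is not proportional to $|v|^2$. Hence, for almost every $\zeta$ and every choice of thresholds, there is a $\tau$ for which $\mu(M_n\leq u_n(\tau))$ does not converge.
\end{example}

In higher dimension, the local dimension of an SRB measure without zero exponents exists and is constant almost everywhere~\cite{BPS}.

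\begin{theorem}\label{thm:generic}
Let $\mu$ be an SRB measure of a $C^2$ diffeomorphism in any dimension. Suppose that its local dimension exists and is not an integer, almost everywhere. For $\mu$-almost every $\zeta$ there is a closed Lebesgue-null set $\mathcal{N}_\zeta$ of pairs of shapes with the following property. A pair peaking at $\zeta$ with shapes outside $\mathcal{N}_\zeta$ has no stable tail dependence function. If $\mathcal E$ holds at $\zeta$, it has no extreme value law either.
\end{theorem}

\begin{proof}
Let $\mathcal{N}_\zeta$ consist of the pairs of shapes for which $\Gamma^\nu$ is the same for all $\nu\in\Tan(\mu,\zeta)$. It is closed by~\eqref{eq:cont}. The common value is homogeneous, because $\Gamma^{c\nu}(c\tau)=c\,\Gamma^\nu(\tau)$. So, by Lemma~\ref{lem:srb}(a), a pair of observables has a tangential dependence function exactly when its shapes lie in $\mathcal{N}_\zeta$. By Proposition~\ref{prop:tangential}, it remains to show that $\mathcal N_\zeta$ is null.

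Fix $Q_1$. The forms proportional to $Q_1$ on $\Pi$ make up a proper linear subspace containing $Q_1$. Let $Q_2$ lie outside this subspace, with $(Q_1,Q_2)\in\mathcal{N}_\zeta$. Its dependence function is non-trivial by Lemma~\ref{lem:srb}(b). If also $(Q_1,Q_2+\alpha Q_1)\in\mathcal{N}_\zeta$ for some $\alpha\neq0$, then Theorem~\ref{thm:main}(iii), in the form proved in Section~\ref{sec:rigidity}, would make $\dim_\mu(\zeta)$ an integer. So, outside the subspace, the section of $\mathcal{N}_\zeta$ at $Q_1$ meets each line parallel to $Q_1$ at most once. Fubini's theorem finishes the proof.
\end{proof}

\section{Oscillating laws for Anosov diffeomorphisms}

Let $f$ be a smooth Anosov diffeomorphism of $\mathbb{T}^2$ with SRB measure $\mu$. We describe the law of the maxima by a scenery process, in the spirit of Bedford and Fisher~\cite{BF}.

Choose a metric with $a(\xi):=\|Df|_{E^s_\xi}\|<1$. The stable and unstable foliations are $C^1$~\cite{HP}. We use the local product structure of equilibrium states~\cite{Hay,Lep} in the following form. There are Radon measures $m^s$ on the stable leaves and a H\"older function $\varphi$ such that:
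\begin{itemize}
\item $m^s(fI)=\int_Ie^{\varphi}\,dm^s$ for every stable arc $I$;
\item the measures of stable arcs of any given length are bounded away from $0$ and $\infty$;
\item in local product coordinates, $\mu$ has a positive continuous density with respect to the product of unstable length and $m^s$.
\end{itemize}

On the stable leaf of $\xi$, with either orientation, define
\[
H_\xi(y)=\int_\xi^y\prod_{n\geq0}\frac{a(f^nz)}{a(f^n\xi)}\,dz,\qquad
\Delta_\xi(z)=\prod_{n\geq0}e^{\varphi(f^nz)-\varphi(f^n\xi)} .
\]
The map $H_\xi$ is the usual linearising coordinate. It is a $C^1$ diffeomorphism onto $\R$ with $H_{f\xi}\circ f=\pm a(\xi)H_\xi$. Also, $f$ carries $\Delta_\xi m^s$ to a constant multiple of $\Delta_{f\xi}m^s$.

Let $\nu_\xi$ be the measure $\Leb\otimes(H_\xi)_*(\Delta_\xi m^s)$ on $\R^2$, symmetrised under $x\mapsto-x$ and normalised to give mass $1$ to $[-1,1]^2$. The two equivariance relations give
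\begin{equation}\label{eq:equiv}
\nu_\xi\bigl(a(f^{-1}\xi)\,\cdot\,\bigr)=e^{-\omega(\xi)}\,\nu_{f^{-1}\xi}
\end{equation}
for a function $\omega$. By bounded distortion and the bounds on $m^s$, this function is bounded away from $0$ and $\infty$. For the same reasons, the measures $e^t\nu_\xi$ with $0\leq t\leq\omega(\xi)$ lie in a compact set $\mathcal{K}$ of non-zero, horizontally invariant Radon measures.

Consider the suspension flow over $(f^{-1},\mu)$ with roof $\omega$, which is ergodic. Let $\mathbf{P}$ be the image of its invariant probability measure under $(\xi,t)\mapsto e^t\nu_\xi$.

Around $\zeta$ we use the $C^1$ product chart given by unstable length and $H_\zeta$, and we express shapes in this chart. There $\mu=(c+o(1))\tilde\nu_\zeta$ near the origin, where $c>0$ and $\tilde\nu_\zeta$ is $\nu_\zeta$ before symmetrisation. For large $n$ write
\[
\log(cn)=\omega(\zeta)+\dots+\omega(f^{-l+1}\zeta)+t,\qquad0\leq t<\omega(f^{-l}\zeta),
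\]
and put $\nu^{(n)}=e^t\nu_{f^{-l}\zeta}$. This is the measure attached to the position of the flow at time $\log(cn)$, started at $(\zeta,0)$.

\begin{theorem}\label{thm:anosov}
Let $\mu$ be the SRB measure of a smooth Anosov diffeomorphism of $\mathbb{T}^2$. For $\mu$-almost every $\zeta$,
\begin{equation}\label{eq:logav}
\frac1{\log N}\sum_{n\leq N}\frac1n\,\delta_{\nu^{(n)}}\longrightarrow\mathbf{P}
\end{equation}
weakly, and every pair peaking at $\zeta$ has thresholds and satisfies
\begin{equation}\label{eq:tracking}
\mu\bigl(M_n\leq u_n(\tau)\bigr)-\exp\bigl(-\Gamma^{\nu^{(n)}}(\tau)\bigr)\longrightarrow0\qquad\text{for all }\tau .
\end{equation}
If the shapes are not proportional, the following are equivalent:
\begin{enumerate}[(a)]
\item the function $\Gamma^\nu$ is the same for $\mathbf{P}$-almost every $\nu$;
\item the pair has an extreme value law;
\item $\mu$ is absolutely continuous.
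\end{enumerate}
\end{theorem}

\begin{proof}
Apply Birkhoff's theorem for the flow to a countable dense subset of $C(\mathcal{K})$. The increments of $\log n$ tend to zero and $\omega$ is bounded below, so this gives~\eqref{eq:logav}. For almost every $\zeta$ we also have $\nu^{(n)}\in\supp\mathbf{P}$ for all large $n$, and $\mathcal E$ holds.

Put $r_n=a(f^{-1}\zeta)\cdots a(f^{-l}\zeta)$. By~\eqref{eq:equiv}, $cn\,\nu_\zeta(r_n\,\cdot\,)=\nu^{(n)}$. Hence every subsequence of $(n,r_n)$ has a further subsequence that is a blow-up. Its limit $\nu$ is horizontally invariant, and the symmetrisation of $\nu$ is the limit of $\nu^{(n)}$. Such limits give no mass to ellipses, so thresholds exist as in Theorem~\ref{thm:surface}(a).

It suffices to prove~\eqref{eq:tracking} along such a blow-up. Shapes are even, so symmetrisation does not change $\Gamma^\nu$. By Lemma~\ref{lem:sklar} and~\eqref{eq:cont}, both $\Gamma_n$ and $\Gamma^{\nu^{(n)}}$ tend to $\Gamma^\nu$.

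Fix a Markov partition and put $U=U_n(\tau)$. Let $U'$ be the union of the cylinders on the coordinates $|i|\leq\log^2n$ that meet $U$. Since $l=O(\log n)$, these cylinders have diameter $o(r_n)$. After magnification by $1/r_n$, both $U$ and $U'$ converge to the same union of two solid ellipses, whose boundary is $\nu$-null. So $n\mu(U'\setminus U)\to0$.

Fix $L\in\mathbb N$. Split $\{1,\dots,n\}$ into $L$ blocks and remove $\lceil\sqrt n\,\rceil$ times from the end of each. This changes the avoidance probabilities by $o(1)$. The Markov partition is weak Bernoulli~\cite[Theorem 1.25]{Bow}, so the events of avoiding $U'$ in the shortened blocks are asymptotically independent. Therefore
\[
\mu(\hit_U>n)-\mu\bigl(\hit_U>\lfloor n/L\rfloor\bigr)^L\to0 .
\]
By~\eqref{eq:firstorder}, $\mu(\hit_U>\lfloor n/L\rfloor)=1-\Gamma^\nu(\tau)/L+O(L^{-2})+o(1)$. Letting $n\to\infty$ and then $L\to\infty$ proves~\eqref{eq:tracking}.

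If (a) holds, then $\Gamma^\nu$ is constant on $\supp\mathbf{P}$ by~\eqref{eq:cont}, and~\eqref{eq:tracking} gives (b). If (b) holds, then $\Gamma^{\nu^{(n)}}$ converges, and~\eqref{eq:logav} gives (a). Theorem~\ref{thm:surface}(b) shows that (b) implies (c). Under (c), $\Gamma_n$ converges by Theorem~\ref{thm:surface}(a). Then $\Gamma^{\nu^{(n)}}$ converges too, and (b) follows.
\end{proof}

By the Liv\v{s}ic--Sinai criterion~\cite[Theorem 4.14]{Bow}, (c) holds exactly when $|\det Df^p(x)|=1$ whenever $f^px=x$. So a single periodic orbit that contracts area destroys the bivariate extreme value law at almost every point, for every pair with non-proportional shapes.

\begin{thebibliography}{AFFT26}

\bibitem[ADH24]{ADH} I. del Amo, G. Datseris and M. Holland, \emph{Limitations of the Generalized Pareto Distribution-based estimators for the local dimension}, arXiv:2411.14297.

\bibitem[AFFT26]{AFFT} R. Aimino, A. C. M. Freitas, J. M. Freitas and M. Todd, \emph{Multivariate extreme values for dynamical systems}, Nonlinearity \textbf{39} (2026), 015023.

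\bibitem[AQ96]{AQ} M. L. Agranovsky and E. T. Quinto, \emph{Injectivity sets for the Radon transform over circles and complete systems of radial functions}, J. Funct. Anal. \textbf{139} (1996), 383--414.

\bibitem[BF97]{BF} T. Bedford and A. M. Fisher, \emph{Ratio geometry, rigidity and the scenery process for hyperbolic Cantor sets}, Ergodic Theory Dynam. Systems \textbf{17} (1997), 531--564.

\bibitem[Bow75]{Bow} R. Bowen, \emph{Equilibrium states and the ergodic theory of Anosov diffeomorphisms}, Lecture Notes in Math. 470, Springer, 1975.

\bibitem[BP07]{BP} L. Barreira and Ya. Pesin, \emph{Nonuniform hyperbolicity}, Cambridge University Press, 2007.

\bibitem[BPS99]{BPS} L. Barreira, Ya. Pesin and J. Schmeling, \emph{Dimension and product structure of hyperbolic measures}, Ann. of Math. \textbf{149} (1999), 755--783.

\bibitem[CC13]{CC} J.-R. Chazottes and P. Collet, \emph{Poisson approximation for the number of visits to balls in non-uniformly hyperbolic dynamical systems}, Ergodic Theory Dynam. Systems \textbf{33} (2013), 49--80.

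\bibitem[Cor26]{Cor} A. Corveddu, \emph{Spectral measure and tail process for multivariate dynamical extremes}, arXiv:2610.16999.

\bibitem[Hay94]{Hay} N. Haydn, \emph{Canonical product structure of equilibrium states}, Random Comput. Dynam. \textbf{2} (1994), 79--96.

\bibitem[HLV05]{HLV} N. Haydn, Y. Lacroix and S. Vaienti, \emph{Hitting and return times in ergodic dynamical systems}, Ann. Probab. \textbf{33} (2005), 2043--2050.

\bibitem[Hoc10]{Hoc} M. Hochman, \emph{Dynamics on fractals and fractal distributions}, arXiv:1008.3731.

\bibitem[HP70]{HP} M. W. Hirsch and C. C. Pugh, \emph{Stable manifolds and hyperbolic sets}, Proc. Sympos. Pure Math. \textbf{14} (1970), 133--163.

\bibitem[KP02]{KP} B. Kirchheim and D. Preiss, \emph{Uniformly distributed measures in Euclidean spaces}, Math. Scand. \textbf{90} (2002), 152--160.

\bibitem[Led84]{Led} F. Ledrappier, \emph{Propri\'et\'es ergodiques des mesures de Sina\"{\i}}, Publ. Math. IH\'ES \textbf{59} (1984), 163--188.

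\bibitem[Lep00]{Lep} R. Leplaideur, \emph{Local product structure for equilibrium states}, Trans. Amer. Math. Soc. \textbf{352} (2000), 1889--1912.

\bibitem[Mar64]{Mar} J. M. Marstrand, \emph{The $(\varphi,s)$ regular subsets of $n$-space}, Trans. Amer. Math. Soc. \textbf{113} (1964), 369--392.

\bibitem[Mat95]{Mat} P. Mattila, \emph{Geometry of sets and measures in Euclidean spaces}, Cambridge University Press, 1995.

\bibitem[Pre87]{Pre} D. Preiss, \emph{Geometry of measures in $\R^n$: distribution, rectifiability, and densities}, Ann. of Math. \textbf{125} (1987), 537--643.

\bibitem[PS20]{PS} F. P\`ene and B. Saussol, \emph{Spatio-temporal Poisson processes for visits to small sets}, Israel J. Math. \textbf{240} (2020), 625--665.

\bibitem[You82]{You} L.-S. Young, \emph{Dimension, entropy and Lyapunov exponents}, Ergodic Theory Dynam. Systems \textbf{2} (1982), 109--124.

\end{thebibliography}

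\end{document}
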